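# Four Observations per Stationary Period Are Necessary and Sufficient for Adapting Bayes Network Structures

Claude

*Autonomous unpublished manuscript*

## Abstract

A data sequence has rank at least $r$ if its generating distribution stays fixed for at least $r$ observations at a time. We determine how well the structure of a Bayesian network (BN) can be tracked from such a sequence, when the shifts are hidden and every probability table may be replaced at each of them. For networks with $n$ variables, bounded degree, and local dependences bounded away from zero, there is a sharp threshold. At rank three or less, no method improves in the worst case on ignoring the data by more than a constant factor. At rank four or more, the least achievable average structural error is $\Theta(\min\{n,\sigma\log(n+1/\sigma)\})$, where $\sigma$ is the number of structural changes per observation. A polynomial-time method attains this rate without locating any shift. We also maintain a complete BN in polynomial time, with a cumulative Kullback-Leibler error that is optimal up to logarithmic factors.

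**Keywords:** Bayesian networks, structural adaptation, non-stationary data, minimax rates.

## 1 Introduction

Methods that revise a BN as observations arrive were first designed for data from a single distribution (see e.g. Friedman and Goldszmidt 1997). Nielsen and Nielsen (2008) posed the problem for piecewise stationary data. They called the length of the shortest stationary period the *rank* of the sequence, and measured a method by its *deviance*, the average distance between the maintained and the generating network. Their method detects a shift and then relearns part of the network. Its correctness proof assumes an exact shift detector and an exact independence oracle. This leaves open how large the rank must be, and what deviance can be achieved from the data alone.

Later guarantees restrict the shifts in other ways. Results for piecewise constant undirected models locate the shifts and need long stationary periods (Kolar and Xing 2012; Le Bars et al. 2020). Huang et al. (2020) condition on a domain label or on time, with respect to which the changes are taken to be smooth. Saeed et al. (2020) pool the data and assume that the resulting mixture is itself faithful. Guo et al. (2023) need only two observations per environment, but the environments must be known and the tables drawn independently at random.

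In this work the shifts are hidden, and the tables may change arbitrarily, subject to a faithfulness margin. Even a stationary network takes order $\log n$ observations to learn, so one might expect the required rank to grow with $n$. We show that it is exactly four. At rank three the data can be statistically independent of the structure. At rank four a polynomial-time method attains the minimax deviance, and it pays only for changes to the equivalence class. To our knowledge, neither the threshold nor the rate was known.

The positive result has two ingredients. One is an identity that estimates any polynomial of degree $r$ in the generating distribution without bias, from a sequence of rank $r$ with unknown shifts. The other is a separating set, built from the *locally compelled arcs* of Nielsen and Nielsen, that remains valid however the distant parts of the graph change.

## 2 Preliminaries

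Sets of variables are written in bold, and graphs and networks in calligraphic font. Logarithms are natural. The set $\mathbf V$ consists of $n$ variables with at most $q$ states each. A BN consists of a directed acyclic graph (DAG) over $\mathbf V$ and a table $P(X\mid\mathrm{pa}(X))$ for each node. The parent set and table of $X$ together form its *mechanism*. The *degree* of a graph is the largest number of neighbours of a node.

A triple $(X,W,Y)$, identified with $(Y,W,X)$, is *unshielded* if $W$ is adjacent to the distinct, nonadjacent nodes $X$ and $Y$. It is a *v-structure* if $X\to W\leftarrow Y$. An arc $X\to Y$ is *covered* if $\mathrm{pa}(Y)=\mathrm{pa}(X)\cup\{X\}$. Two DAGs are *equivalent* if they have the same d-separations, in which case the same distributions factorise over them. We use the following known results.

**Theorem 1** (Lauritzen et al. 1990). *The set $\mathbf Z$ d-separates $X$ and $Y$ iff it separates them in the moral graph of the smallest ancestral set containing $\{X,Y\}\cup\mathbf Z$.*

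**Theorem 2** (Verma and Pearl 1991; Chickering 1995). *Two DAGs are equivalent iff they have the same skeleton and v-structures, and iff one arises from the other by a sequence of covered arc reversals.*

The *chain components* of a DAG are the connected components formed by the links whose direction varies within its equivalence class.

**Theorem 3** (Andersson et al. 1997). *Let $\mathbf C$ be a chain component. All nodes of $\mathbf C$ have the same parents outside $\mathbf C$, and this set is the same in all equivalent DAGs. Each of these DAGs induces a connected DAG without v-structures on $\mathbf C$, and has no directed path that leaves $\mathbf C$ and returns.*

**Theorem 4.** *(a) (Gupta et al. 2019) For fixed $k$, a set of nodes whose deletion leaves treewidth at most $k$ can be found in polynomial time, with size within a constant factor of the minimum. (b) (Even et al. 1998) A set of nodes meeting all cycles of a directed graph can be found in polynomial time, with size within a factor $O(\log n\log\log n)$ of the minimum.*

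A *marked graph* is an undirected graph with some unshielded triples marked. The *pattern* of a DAG is its skeleton with the v-structures marked. For two marked graphs, $\mathrm{dist}$ counts the links and marked triples that belong to exactly one of them. This is the sum of the two structural measures used by Nielsen and Nielsen. We compare DAGs through their patterns.

Two marked graphs *agree off* $\mathbf U$ if they have the same links and marked triples within $\mathbf V\setminus\mathbf U$. Graphs at distance $k$ agree off a set of at most $3k$ nodes. Conversely, in a graph of degree at most $\Delta$, each node lies in at most $2\Delta^2$ links and unshielded triples. Two such graphs that agree off $\mathbf U$ therefore satisfy
$$\mathrm{dist}\le 4\Delta^2|\mathbf U|. \tag{1}$$

## 3 The Adaptation Problem

We measure conditional dependence by
$$\mathrm{dep}_P(X,Y\mid\mathbf Z)\equiv\sum_{x,y,\mathbf z}\big(P(x,y,\mathbf z)P(\mathbf z)-P(x,\mathbf z)P(y,\mathbf z)\big)^2 .$$
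It is zero exactly when $X$ and $Y$ are independent given $\mathbf Z$.

**Definition 5.** A BN of degree at most $\Delta$ has *margin* $\gamma$ if $\mathrm{dep}(X,Y\mid\mathbf Z)\ge\gamma$ whenever $\mathbf Z\subseteq\mathbf V\setminus\{X,Y\}$, $|\mathbf Z|\le2\Delta$, and one of the following holds:

1. $X$ and $Y$ are adjacent;
2. there is a v-structure $(X,W,Y)$ with $W\in\mathbf Z$;
3. there is an unshielded triple $(X,W,Y)$ that is not a v-structure, with $W\notin\mathbf Z$.

This is a discrete form of restricted strong faithfulness (Uhler et al. 2013). It concerns only nodes at distance one or two, and one network at a time. Nothing is assumed about mixtures of networks.

Let $\mathcal B_1,\dots,\mathcal B_l$ be BNs of degree at most $\Delta$ and margin $\gamma$, fixed in advance, with DAGs $\mathcal G_t$ and distributions $P_t$. The cases $\mathbf v_t\sim P_t$ are independent and complete. The sequence has *rank at least* $r$ if $\{1,\dots,l\}$ splits into intervals of length at least $r$, called *periods*, on each of which $\mathcal B_t$ is constant.

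A method starts from a given DAG $\mathcal G_0$ of degree at most $\Delta$, which is empty if nothing is known. After seeing $\mathbf v_t$ it outputs a marked graph $\hat{\mathcal G}_t$. It may be randomised, and it is not told the periods. Its deviance is
$$\mathrm{dev}\equiv\frac1l\sum_{t=1}^l E\big[\mathrm{dist}(\hat{\mathcal G}_t,\mathcal G_t)\big].$$
The *drift* of the sequence is $\sum_{t=1}^l\mathrm{dist}(\mathcal G_{t-1},\mathcal G_t)$. Changing tables or moving within an equivalence class adds nothing to the drift. We write $\mathrm{dev}^*_r(n,l,S)$ for the least worst-case deviance of any method, over all initial DAGs and all sequences with rank at least $r$ and drift at most $S$.

## 4 A Structural Adaptation Method

The method never decides where a shift took place. It tests independence over a sliding window that may contain many shifts (Section 4.1) and turns the answers into a marked graph (Section 4.2). If a complete BN is wanted, it then directs the links and estimates tables (Section 4.3).

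### 4.1 Testing Across Shifts

**Example 1.** For $x,y\in\{-1,1\}$ let
$$P_{a,b}(x,y)\equiv(1+ax+by)/4 .$$
Then $P_{a,b}(x,y)-P_{a,b}(x)P_{a,b}(y)=-abxy/4$, so the variables are independent iff $ab=0$. Suppose that $(a,b)$ visits the four points $(\pm\frac14,\pm\frac14)$ equally often. The variables are dependent at every time, yet the pooled distribution is uniform.

We therefore need the average of the dependence, which differs from the dependence of the average. For two cases with values $(x,y,\mathbf z)$ and $(x',y',\mathbf z')$, define the vector
$$g(\mathbf v,\mathbf v')\equiv 1[\mathbf z=\mathbf z']\,(e_{x,y,\mathbf z}-e_{x,y',\mathbf z}),$$
where the $e$'s are unit vectors indexed by configurations. For two independent cases from $P$, the entries of $E[g]$ are the differences that are squared in $\mathrm{dep}_P$. Let $h$ be the average of $\langle g(\mathbf v,\mathbf v'),g(\mathbf v'',\mathbf v''')\rangle$ over all orderings of four cases. Then $h$ is symmetric, $|h|\le2$, and its mean on four independent cases from $P$ is $\mathrm{dep}_P(X,Y\mid\mathbf Z)$. Quartic statistics of this kind are standard for stationary data (see e.g. Canonne et al. 2018).

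We do not know which four cases share a distribution. Writing $h_u[i,j,k,m]$ for $h(\mathbf v_{u+i},\mathbf v_{u+j},\mathbf v_{u+k},\mathbf v_{u+m})$, we use the combination
$$\begin{aligned}\xi_u\equiv{}&h_u[0,1,2,3]+h_u[-1,0,1,2]+h_u[-2,-1,0,1]+h_u[-3,-2,-1,0]\\&-h_u[-1,1,2,3]-h_u[-2,-1,1,2]-h_u[-3,-2,-1,1].\end{aligned}$$
Lemma 8 shows that all terms straddling a shift cancel in expectation. For a window length $w$ and a time $t\ge w+6$, put
$$T_t(X,Y\mid\mathbf Z)\equiv\frac1w\sum_{u=t-w-2}^{t-3}\xi_u .$$
The set $\mathbf Z$ is *accepted* for the pair $X,Y$ if $T_t(X,Y\mid\mathbf Z)<\gamma/2$.

### 4.2 Learning the Pattern

**Algorithm 1** *Computes $\hat{\mathcal G}_t$ from the last $w+6$ cases.*

1. If $t<w+6$, return the pattern of $\mathcal G_0$.
2. Link $X$ and $Y$ iff no $\mathbf Z\subseteq\mathbf V\setminus\{X,Y\}$ with $|\mathbf Z|\le2\Delta$ is accepted. For each unlinked pair, keep one accepted set $\mathbf Z_{XY}$.
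3. Mark each unshielded triple $(X,W,Y)$ with $W\notin\mathbf Z_{XY}$.
4. While some node has more than $\Delta$ neighbours, select it and $\Delta+1$ of its neighbours, and delete all links and marks involving a selected node.

Steps 2 and 3 are the usual constraint-based rules (Verma and Pearl 1991). Step 4 prevents a few recently changed nodes from creating many false links.

### 4.3 Constructing a Network

Shortly after a structural change, $\hat{\mathcal G}_t$ need not be the pattern of any DAG. We must direct it without letting a few errors spread. Let $\mathrm{vs}(W)$ be the set of pairs $\{X,Y\}$ for which $(X,W,Y)$ is marked. A link $X-W$ is *free* if $\mathrm{vs}(X)=\mathrm{vs}(W)$.

**Algorithm 2** *Turns a marked graph of degree at most $\Delta$ into a DAG.*

1. For each link that is not free, name its ends $X,W$ so that there is a pair $\{A,A'\}\in\mathrm{vs}(W)\setminus\mathrm{vs}(X)$. Direct it $X\to W$ if $X$ belongs to some pair in $\mathrm{vs}(W)$, or is adjacent to both $A$ and $A'$. Otherwise direct it $W\to X$.
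2. Let $\mathcal F$ be the graph of free links. Use Theorem 4(a) to find $\mathbf D_1$ such that $\mathcal F-\mathbf D_1$ has treewidth at most $\Delta$. Direct the free links that meet $\mathbf D_1$ arbitrarily.
3. Direct the remaining links so as to violate as few as possible of the following constraints: for each node $W$, its pairs of nonadjacent parents are exactly $\mathrm{vs}(W)$; for each triangle, it is not a directed cycle.
4. Use Theorem 4(b) to find a set $\mathbf D_2$ meeting all directed cycles, and delete all arcs that meet $\mathbf D_2$.

Step 3 takes polynomial time. Any two links in a common constraint share an end, so the constraint graph is a subgraph of the line graph of $\mathcal F-\mathbf D_1$. Replacing each node in a tree decomposition by its incident links shows that this line graph has treewidth less than $\Delta(\Delta+1)$. Dynamic programming then finds the optimum.

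For estimating tables we assume that all table entries of the $\mathcal B_t$ are at least a known $\rho>0$. Any $k$ variables then take any given values with probability at least $\rho^k$. Let $f_j$ denote relative frequencies among the last $j$ cases, and let $\varepsilon_j\equiv\sqrt{\Lambda/j}$, where $\Lambda$ is a sufficiently large constant times $\log(nl)$.

**Algorithm 3** *Estimates a table for $X$ given its parents $\mathbf Z$.*

1. Call a table $\theta$ *consistent up to $a$* if its entries are at least $\rho^{\Delta+1}$ and $|f_j(x,\mathbf z)-\theta(x\mid\mathbf z)f_j(\mathbf z)|\le3\varepsilon_j$ for all $x,\mathbf z$ and $j\le a$.
2. By linear programming, find the largest $a\le t$ for which such a table exists, and return one.

This is a version of the window selection principle of Lepski (1990).

## 5 Formal Correctness

Constants in asymptotic notation may depend on $\Delta,q,\gamma,r$ and $\rho$, but not on $n$, $l$, or the number of changes. The main result is the following.

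**Theorem 6.** *Fix $\Delta\ge1$, $q\ge2$, $r\ge1$ and $0<\gamma\le2^{-6\Delta-10}$. For all sufficiently large $n$ and all integers $l\ge\log n$ and $S\ge2$,*
$$\mathrm{dev}^*_r(n,l,S)=\begin{cases}\Theta\big(\min\{n,\,S\}\big)&\text{if } r\le3,\\[4pt] \Theta\Big(\min\Big\{n,\ \dfrac Sl\log\Big(n+\dfrac lS\Big)\Big\}\Big)&\text{if } r\ge4.\end{cases}$$
*For $r\ge4$ the upper bound holds for every $\gamma>0$. It is attained by Algorithm 1 with $w=\Theta(\log(n+l/S))$, in time $w\,n^{O(\Delta)}$ per case.*

A method that always outputs $\mathcal G_0$ attains the first rate, so at rank three a longer sequence is of no help. At rank four, each structural change costs a logarithmic number of errors in total, and changes to the tables cost nothing.

The second result concerns complete networks. Let $K$ be the number of pairs $(t,X)$, $t\ge2$, for which the mechanism of $X$ differs between $\mathcal B_{t-1}$ and $\mathcal B_t$.

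**Theorem 7.** *Let the rank be at least four and the drift at most $S$, where $S\ge1$. Run Algorithms 1 and 2 after each case, with $w$ a sufficiently large constant times $\log(nl)$.*

1. *The resulting DAGs have deviance $O\big(\frac Sl\log^2(nl)\log\log n\big)$.*
2. *If all table entries are at least $\rho$, the distributions $\hat P_t$ obtained by adding the tables of Algorithm 3 satisfy*
$$\frac1l\sum_{t=1}^lE\big[\mathrm{KL}(P_t\|\hat P_t)\big]=O\Big(\frac{n+K}{l}\log^3(nl)\log\log n\Big).$$

*The method runs in time polynomial in $n$ and $l$, and does not need to know $S$ or $K$.*

We first show that the tests are sound, and then that suitable separating sets exist. These facts give the upper bound of Theorem 6. Theorem 7 follows in Section 5.4, and the lower bounds in Section 6.

### 5.1 Soundness of the Tests

For $r\ge1$ define the $r$-element sets
$$I_j\equiv\{-j,\dots,r-1-j\}\quad(0\le j\le r-1),\qquad J_j\equiv\{-j,\dots,r-j\}\setminus\{0\}\quad(1\le j\le r-1).$$

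**Lemma 8.** *Let the sequence have rank at least $r$, let $r\le u\le l-r+1$, and let $h$ be any symmetric function of $r$ cases. Then*
$$\sum_{j=0}^{r-1}h_u[I_j]-\sum_{j=1}^{r-1}h_u[J_j]$$
*has the same expectation as $h$ applied to $r$ independent cases from $P_u$.*

*Proof.* The period containing $u$ has length at least $r$, so it contains $u+I_k$ for some $k$. Since the cases are independent and $h$ is symmetric, the expectation of a term is unchanged if one of its cases is exchanged for an unused case from the same period.

For $1\le j\le k$, the set $J_j$ arises from $I_{j-1}$ by exchanging $0$ for $-j\in I_k$. Hence $E\,h_u[J_j]=E\,h_u[I_{j-1}]$. For $k<j\le r-1$, it arises from $I_j$ by exchanging $0$ for $r-j\in I_k$. Hence $E\,h_u[J_j]=E\,h_u[I_j]$. Everything cancels except $E\,h_u[I_k]$, whose cases all come from $P_u$. ∎

**Corollary 9.** *Let the rank be at least four and $t\ge w+6$. For an absolute constant $c>0$, with probability at least $1-2n^{2\Delta+2}e^{-c\gamma^2w}$, every statistic used by Algorithm 1 satisfies*
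$$\Big|T_t(X,Y\mid\mathbf Z)-\frac1w\sum_{u=t-w-2}^{t-3}\mathrm{dep}_{P_u}(X,Y\mid\mathbf Z)\Big|<\gamma/2 .$$

*Proof.* Lemma 8 with $r=4$ gives $E\xi_u=\mathrm{dep}_{P_u}(X,Y\mid\mathbf Z)$. The statistic depends on $w+6$ independent cases. Each case occurs in at most seven of the $\xi_u$, and $|\xi_u|\le14$, so altering one case moves $T_t$ by at most $196/w$. Apply McDiarmid's inequality and a union bound over the at most $n^{2\Delta+2}$ statistics. ∎

### 5.2 Locally Compelled Arcs and Separation

Corollary 9 guarantees acceptance of a set that separates $X$ and $Y$ throughout the window. Parent sets will not serve, since a distant change can reverse arcs at $X$, or turn an ancestor of $X$ into a descendant.

A *witness* for a child $W$ of $X$ is a directed path $W_0\to W_1\to\dots\to W_k=W$, $k\ge1$, in which $W_1,\dots,W_k$ are children of $X$, and $W_0$ is neither $X$ nor adjacent to $X$. Let $\mathrm{ch}^*(X)$ be the set of children that have a witness. This is the graphical description of locally compelled arcs given by Nielsen and Nielsen (2008, Corollary 24). Put
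$$\mathbf N(X)\equiv\mathrm{adj}(X)\setminus\mathrm{ch}^*(X),$$
where $\mathrm{adj}(X)$ is the set of neighbours of $X$. The first of the next two lemmas is implicit in their results, and we include a direct proof.

**Lemma 10.** *The set $\mathbf N(X)$ is determined by the pattern restricted to the nodes within distance two of $X$.*

*Proof.* Every witness lies among these nodes. By Theorem 2, applied to the subgraph they induce, it suffices to show that covered arc reversals preserve $\mathrm{ch}^*(X)$. Take a shortest witness for $W$.

- The arc $X\to W_i$ is not covered, since $W_{i-1}$ is a parent of $W_i$ but is neither $X$ nor a parent of $X$.
- The arc $W_0\to W_1$ is not covered, since $X$ is not a parent of $W_0$.
- For $i\ge1$, the arc $W_i\to W_{i+1}$ is not covered, since otherwise $W_{i-1}\to W_{i+1}$ would give a shorter witness.

So the witness survives any covered reversal. The inverse of a covered reversal is also one, which gives the opposite inclusion. ∎

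**Lemma 11.** *In any DAG, two nonadjacent nodes $X$ and $Y$ are d-separated by $\mathbf N(X)\cup\mathbf N(Y)$.*

*Proof.* If $W\in\mathbf N(X)$ is a child of $X$, then
$$\mathrm{pa}(W)\subseteq\{X\}\cup\mathbf N(X). \tag{2}$$
Indeed, any other parent would be nonadjacent to $X$ or lie in $\mathrm{ch}^*(X)$, and either way $W$ would have a witness. The same holds for $Y$. Hence the smallest ancestral set $\mathbf A$ containing $X$, $Y$, $\mathbf N(X)$ and $\mathbf N(Y)$ consists of these nodes and the ancestors of $X$ and $Y$.

By symmetry, assume that $Y$ is not a descendant of $X$. Let $W\in\mathbf A$ be a child of $X$. It is an ancestor of neither $X$ nor $Y$. It is also not a child of $Y$ lying in $\mathbf N(Y)$, since (2) for $Y$ would then make $X$ adjacent to $Y$. So $W\in\mathbf N(X)$. By (2), every neighbour of $X$ in the moral graph of $\mathbf A$ lies in $\mathbf N(X)$, and Theorem 1 applies. ∎

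### 5.3 Correctness Proof

Let $s_t$ be the sum of $\mathrm{dist}(\mathcal G_{u-1},\mathcal G_u)$ over $\max\{1,t-w-5\}\le u\le t$.

**Lemma 12.** *At rank at least four, $\mathrm{dist}(\hat{\mathcal G}_t,\mathcal G_t)=O(s_t)$ with probability at least $1-2n^{2\Delta+2}e^{-c\gamma^2w}$.*

*Proof.* For $t<w+6$ this is the triangle inequality. Otherwise assume the event of Corollary 9. Let $\mathbf U_0$ contain the nodes of every link and v-structure counted in $s_t$, and let $\mathbf U$ contain the nodes within distance two of $\mathbf U_0$ in $\mathcal G_t$. Then $|\mathbf U|\le3(1+\Delta+\Delta^2)s_t$.

For $X\notin\mathbf U$, the nodes within distance two of $X$ and the pattern on them are constant over the window. By Lemma 10, so is $\mathbf N(X)$.

Let $X,Y\notin\mathbf U$. If they are adjacent in $\mathcal G_t$, they are adjacent throughout the window, and by the margin no set is accepted. If they are nonadjacent, Lemma 11 gives one set of size at most $2\Delta$ that separates them throughout the window, and this set is accepted. An unshielded triple $(X,W,Y)$ outside $\mathbf U$ likewise has constant status. By conditions 2 and 3 of Definition 5, an accepted set omits $W$ iff the triple is a v-structure. After Step 3, the graph therefore agrees with $\mathcal G_t$ off $\mathbf U$.

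Each group selected in Step 4 contains a node of $\mathbf U$, because $\mathcal G_t$ has degree at most $\Delta$. The groups are disjoint, so at most $(\Delta+2)|\mathbf U|$ nodes are selected. The output has degree at most $\Delta$ and agrees with $\mathcal G_t$ off $O(s_t)$ nodes. Now apply (1). ∎

In particular, a fixed equivalence class is recovered exactly, with high probability, from $O(\Delta\gamma^{-2}\log n)$ cases, even if all tables are replaced after every fourth case.

*Proof of the upper bounds in Theorem 6.* By (1), any output of degree at most $\Delta$ has error $O(n)$. The constant output $\mathcal G_0$ also has error at most $S$, which settles $r\le3$.

For $r\ge4$, choose the constant in $w$ so that the failure probability in Lemma 12 is at most $1/(n(n+l/S))\le S/(nl)$. Failures then contribute $O(S)$ to the expected total error. Since $\sum_ts_t\le(w+6)S$, the remaining contribution is $O(wS)$. Dividing by $l$ gives the bound. ∎

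### 5.4 Correctness of the Complete Network

**Lemma 13.** *Suppose that the input of Algorithm 2 agrees off $\mathbf U$ with a DAG $\mathcal G$ of degree at most $\Delta$. Then its output is at distance $O(|\mathbf U|\log n\log\log n)$ from $\mathcal G$.*

*Proof.* First suppose that the input is exactly the pattern of $\mathcal G$. Then Step 1 directs links as in $\mathcal G$:

- A member of a pair in $\mathrm{vs}(W)$ is a parent of $W$.
- If $X$ is adjacent to $A$ and $A'$, then $W\to X$ would force $A\to X\leftarrow A'$ by acyclicity, contrary to $\{A,A'\}\notin\mathrm{vs}(X)$.
- In the remaining case $X\notin\{A,A'\}$ is nonadjacent to one of the two, say $A$. Then $X\to W$ would put $\{X,A\}$ in $\mathrm{vs}(W)$.

Moreover, $\mathcal F$ has treewidth at most $\Delta$. To see this, let $X$ and $Y$ be parents of $W$ along free links. If they were nonadjacent, then $\{X,Y\}\in\mathrm{vs}(W)=\mathrm{vs}(X)$, which is impossible. So they are adjacent, and their link is free. A reversed topological order is thus a perfect elimination order for $\mathcal F$, whose cliques have at most $\Delta+1$ nodes.

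In general, let $\mathbf U_1$ consist of $\mathbf U$ and its neighbours in the input or in $\mathcal G$. A node outside $\mathbf U_1$ has the same neighbours and the same set $\mathrm{vs}$ in both graphs. Both observations therefore hold for links that avoid $\mathbf U_1$. In particular $\mathcal F-\mathbf U_1$ has treewidth at most $\Delta$, so $|\mathbf D_1|=O(|\mathbf U|)$. Directing links as in $\mathcal G$, where possible, satisfies every constraint whose links avoid $\mathbf U_1\cup\mathbf D_1$. So Step 3 violates $O(|\mathbf U|)$ constraints.

Let $\mathbf U_2$ consist of $\mathbf U$ and all nodes involved in violated constraints. Off $\mathbf U_2$, the graph after Step 3 has the skeleton and v-structures of $\mathcal G$, and no directed triangle. It is also acyclic off $\mathbf U_2$. Otherwise a shortest directed cycle there would be chordless and of length at least four. Its last node in a topological order of $\mathcal G$ would form a v-structure with its two neighbours on the cycle, which a directed cycle cannot contain.

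Hence $|\mathbf D_2|=O(|\mathbf U|\log n\log\log n)$. The output agrees with $\mathcal G$ off $\mathbf U_2\cup\mathbf D_2$, and (1) applies. ∎

Part 1 of Theorem 7 follows from Lemmas 12 and 13, by summing over $t$ as before.

For part 2 there is a further obstacle. The learned DAG is at best equivalent to the true one, and a change to one true mechanism can alter every table of an equivalent DAG. The next lemma shows that only a few tables are altered appreciably.

**Lemma 14.** *Let $\mathcal H$ and $\mathcal H'$ be equivalent DAGs of degree at most $\Delta$, and let $L\ge2\Delta$ be an integer. There are nonempty sets $\mathbf A(X)$, $X\in\mathbf V$, with each node in $O(L)$ of them, that have the following property. Let $P^\circ$ be given by a BN on $\mathcal H$, and $P$ by any BN over $\mathbf V$ with the same mechanisms on $\mathbf A(X)$. If all table entries of both are at least $\rho$, then for $\mathbf Z=\mathrm{pa}_{\mathcal H'}(X)$,*
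$$|P(x\mid\mathbf z)-P^\circ(x\mid\mathbf z)|\le2\rho^{-\Delta}(1-\rho^\Delta)^{\lfloor L/\Delta\rfloor-1}.$$

*Proof.* Let $\mathbf C$ be the chain component of $X$, and $\boldsymbol\Pi\subseteq\mathbf Z$ its set of outside parents. By Theorem 3, both DAGs induce connected DAGs without v-structures on $\mathbf C$. In such a DAG, parent sets are cliques, and every chordless path from a source is directed away from it. The source is therefore unique. Let $O$ be the source of $\mathcal H'$ in $\mathbf C$.

*Construction.* Write $\mathrm p(W)$ for the $\mathcal H$-parents of $W$ in $\mathbf C$. If there are any, let $\varphi(W)$ be the last in a topological order of $\mathcal H$. The map $\varphi$ defines a rooted tree on $\mathbf C$, and $\mathrm p(W)\subseteq\{\varphi(W)\}\cup\mathrm p(\varphi(W))$. Iterating this inclusion, and using the degree bound, gives:

$(*)$ Every $A\in\mathrm p(W)$ equals $\varphi^i(W)$ for some $1\le i\le\Delta$, and is a parent of each of $W,\varphi(W),\dots,\varphi^{i-1}(W)$.

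The set $(\{X\}\cup\mathbf Z)\cap\mathbf C$ is a clique. Let $W_0$ be its last node in $\mathcal H$, and put $W_i=\varphi^i(W_0)$ for as long as this is defined. By $(*)$, the clique lies among the $W_i$ with $i\le\Delta$.

Call $X$ *long* if $W_{2\Delta}$ exists and its subtree contains $O$, and *short* otherwise. Let $j=L$ if $X$ is long and $j=2\Delta$ if it is short. If the sequence reaches the root earlier, let $j$ be the index of the root. Put $\mathbf A(X)=\{W_0,\dots,W_j\}$.

*Counting.* For $i\le2\Delta$, the node $W_i$ is within distance $2\Delta+1$ of $X$. A given node thus occurs in such a position for $O(1)$ choices of $X$. If $X$ is long, all $W_i$ with $i\ge2\Delta$ lie on the tree path from $O$ to the root. A node together with its index $i$ then determines $W_{2\Delta}$, which leaves $O(1)$ choices of $X$. Each node therefore lies in $O(L)$ sets.

*Comparison.* Let $\mathbf R=\mathrm p(W_j)\cup\boldsymbol\Pi$. In both networks, the set $\mathbf R\cup\{W_{i+1},\dots,W_j\}$ consists of ancestors of $W_i$ and contains its parents. So the distribution of $W_0,\dots,W_j$ given $\mathbf R$ is the product of their tables, under both $P$ and $P^\circ$. In particular, $(X,\mathbf Z)$ has the same distribution given $\mathbf R$ under both. There are three cases.

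(i) *$W_j$ is the root.* Then $\mathbf R=\boldsymbol\Pi\subseteq\mathbf Z$, so $P(x\mid\mathbf z)=P^\circ(x\mid\mathbf z)$.

(ii) *$W_j$ is not the root and $X$ is short.* Let $d$ denote distance from $O$ in the skeleton on $\mathbf C$. By $(*)$, every link leaving the subtree of $W_j$ ends in the clique $\mathrm p(W_j)$, and $X$ is adjacent to no node of that clique. The subtree contains $X$ but not $O$. A shortest path from $O$ to $X$ thus meets the clique at least two steps before $X$, so $d(A)<d(X)$ for all $A\in\mathrm p(W_j)$.

On the other hand, $d$ does not decrease along an arc $A\to A'$ of $\mathcal H'$ in $\mathbf C$. This is because the predecessor of $A'$ on a shortest path from $O$ is a parent of $A'$, and hence equal or adjacent to $A$. By Theorem 3 it follows that $\mathbf R$ contains no $\mathcal H'$-descendant of $X$. As $P^\circ$ factorises over $\mathcal H'$,
$$P(x\mid\mathbf z,\mathbf r)=P^\circ(x\mid\mathbf z,\mathbf r)=P^\circ(x\mid\mathbf z).$$
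Averaging over $\mathbf r$ again gives equality.

(iii) *$W_j$ is not the root and $X$ is long.* Then $j=L$. Fix the values of $\boldsymbol\Pi$, and generate $W_L,\dots,W_0$ twice, starting from two configurations of $\mathrm p(W_L)$ and using a maximal coupling at each node. The copies agree at each node with conditional probability at least $\rho$. By $(*)$, once they agree at $\Delta$ consecutive nodes, they agree from then on. They therefore agree on $W_\Delta,\dots,W_0$ except with probability at most $\eta=(1-\rho^\Delta)^{\lfloor L/\Delta\rfloor-1}$.

The distributions of $(X,\mathbf Z)$ given $\boldsymbol\Pi$ under $P$ and $P^\circ$ are thus within $\eta$ in total variation. Each compatible $\mathbf z$ has conditional probability at least $\rho^\Delta$, and the bound follows. ∎

*Proof of Theorem 7, part 2.* By Hoeffding's inequality and a union bound, with probability at least $1-1/(nl)$, every frequency $f_j$ of at most $\Delta+1$ variables is within $\varepsilon_j$ of its expectation at every time. Each divergence is at most $n(\Delta+1)\log(1/\rho)$, so the opposite event contributes $O(1)$ to the expected total. Assume that all frequencies are this accurate.

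Fix $t$. Let the output DAG $\mathcal G'$ agree with $\mathcal G_t$ off a set $\mathbf U$ with $|\mathbf U|\le3\,\mathrm{dist}(\mathcal G',\mathcal G_t)$. Deleting all arcs that meet $\mathbf U$ turns $\mathcal G_t$ and $\mathcal G'$ into equivalent DAGs $\mathcal H$ and $\mathcal H'$. Let $\mathbf U_1$ consist of $\mathbf U$ and its neighbours in $\mathcal G_t$ or $\mathcal G'$.

Define $P^\circ$ on $\mathcal H$ by uniform tables on $\mathbf U_1$ and the mechanisms of $\mathcal B_t$ elsewhere. It factorises over $\mathcal H'$ with tables $\theta^\circ_X$, whose entries are at least $\rho^{\Delta+1}$. With $\hat\theta_X$ denoting the estimated tables,
$$\mathrm{KL}(P_t\|\hat P_t)=E_{P_t}\log\frac{P_t}{P^\circ}+\sum_XE_{P_t}\log\frac{\theta^\circ_X}{\hat\theta_X}.$$
The first term is at most $|\mathbf U_1|\log q$. Apply Lemma 14 with $L=O(\log(nl))$ large enough to make its bound at most $1/l$. There are $O(L|\mathbf U|)$ nodes $X$ for which $\{X\}\cup\mathbf A(X)$ meets $\mathbf U_1$, and each contributes $O(1)$.

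Consider any other $X$. Its parent set $\mathbf Z$ is the same in $\mathcal G'$ and $\mathcal H'$. Let $\mathrm{age}_t(Y)\ge1$ be the number of consecutive steps, ending at $t$, during which $Y$ has had its present mechanism. Put $a=\min_{Y\in\mathbf A(X)}\mathrm{age}_t(Y)$.

By Lemma 14, $P_u(X\mid\mathbf Z)$ is within $1/l$ of $\theta^\circ_X$ during the last $a$ steps. Since $1/l\le\varepsilon_j$, the table $\theta^\circ_X$ is consistent up to $a$, and therefore so is $\hat\theta_X$. Hence $|\hat\theta_X-\theta^\circ_X|\,f_a(\mathbf z)\le6\varepsilon_a$ entrywise. As $f_a(\mathbf z)\ge\rho^\Delta-\varepsilon_a$, we obtain $|\hat\theta_X-\theta^\circ_X|\le7\rho^{-\Delta}\varepsilon_a$. The KL divergence is nonnegative and at most the $\chi^2$ divergence, so
$$E_{P_t}\log\frac{\theta^\circ_X}{\hat\theta_X}\le E_{P_t}\log\frac{P_t(X\mid\mathbf Z)}{\hat\theta_X}=O(\varepsilon_a^2)=O(\Lambda/a).$$
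Each node lies in $O(L)$ of the sets $\mathbf A(X)$, and so
$$\mathrm{KL}(P_t\|\hat P_t)=O\Big(L\,\mathrm{dist}(\mathcal G',\mathcal G_t)+L\Lambda\sum_Y\frac1{\mathrm{age}_t(Y)}\Big).$$

Now sum over $t$. Consecutive DAGs agree off the nodes whose mechanisms change, so the drift is $O(n+K)$ by (1). Part 1 then bounds the expected sum of the first terms. There are $n+K$ mechanism lifetimes, and each contributes at most $1+\log l$ to the sum of reciprocal ages. This proves the theorem. ∎

## 6 Lower Bounds

In each construction the variables are binary, $\mathcal G_0$ is empty, and the arcs form a matching. Unused variables are independent and uniform. All networks are DAG faithful and have table entries at least $1/4$. We draw the sequence at random, so for each method some fixed sequence is at least as bad as the average. Put $m=\lfloor n/2\rfloor$.

### 6.1 Rank Three

**Lemma 15.** *Let $\mu_0$ be uniform on the four points $(\pm\frac{\sqrt2}4,0)$ and $(0,\pm\frac{\sqrt2}4)$, and let $\mu_1$ be uniform on the four points $(\pm\frac14,\pm\frac14)$. Draw $(a,b)$, and then three independent cases from the distribution $P_{a,b}$ of Example 1. The joint distribution of the three cases is the same under $\mu_0$ and $\mu_1$.*

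*Proof.* The probability of any outcome is the mean of a polynomial in $(a,b)$ of degree at most three. Both measures are invariant under changing the sign of either coordinate, so only the monomials $1$, $a^2$ and $b^2$ can have nonzero mean. Under both measures $E\,a^2=E\,b^2=1/16$. ∎

*Proof of the lower bound in Theorem 6 for $r\le3$.* Take $s=\min\{m,S\}$ disjoint pairs of variables. Link each pair with probability $1/2$, independently, and keep this graph for the whole sequence. The drift is at most $S$.

Use periods of length three, extending the last one to end at $l$. In each period, give each pair an independent distribution $P_{a,b}$, with $(a,b)$ drawn from $\mu_1$ if the pair is linked and from $\mu_0$ otherwise. An unlinked pair is independent. A linked pair is independent of all other variables, so for $|\mathbf Z|\le2\Delta$,
$$\mathrm{dep}(X,Y\mid\mathbf Z)=2^{-10}\sum_{\mathbf z}P(\mathbf z)^4\ge2^{-10-6\Delta}\ge\gamma .$$

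By Lemma 15, the first $l-5$ cases are independent of the graph. At each of these times, any method is wrong about $s/2$ pairs in expectation. Its deviance is at least $s/4$ once $l\ge10$. ∎

### 6.2 Rank Four and Above

Name the variables $X_1,\dots,X_m,Y_1,\dots,Y_m$. Parentless variables are uniform, and a child equals its parent with probability $3/4$. The margin condition holds as above. Relative to uniform data, each arc multiplies the likelihood of a case by at most $3/2$. Put $S'=\lfloor S/2\rfloor$. The two lemmas below assume the conditions of Theorem 6. The first measures the cost of finding which arcs have changed, and the second the cost of finding when.

**Lemma 16.** *For every fixed $r$, $\ l\cdot\mathrm{dev}^*_r=\Omega(\min\{nl,\,S\log n\})$.*

*Proof.* Let $k=\lfloor\log m\rfloor$, which is at least $r$ for large $n$. Use $J=\min\{S',\lfloor l/k\rfloor\}$ periods of length $k$, extending the last one to end at $l$. Let $s=\min\{m,\lfloor S'/J\rfloor\}$. In each period draw a fresh uniform injection $\pi:\{1,\dots,s\}\to\{1,\dots,m\}$, and use the arcs $X_{\pi(i)}\to Y_i$. The drift is at most $2sJ\le S$.

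Fix one of the first $k$ times of a period, and consider the event that fewer than $s/2$ links are wrong. On this event the output has fewer than $3s/2$ links, of which at least $j=\lceil s/2\rceil$ are correct.

If the cases of this period were replaced by uniform ones, the output would be independent of $\pi$. Any $j$ given links are all correct with probability at most $(m-j)!/m!\le(e/m)^{s/2}$, so the event would have probability at most $2^{3s/2}(e/m)^{s/2}$. Its actual probability is at most $(3/2)^{sk}$ times this, namely
$$\big(8e\,(9/4)^k/m\big)^{s/2}.$$
Since $9/4<e$, this is at most $1/2$ for large $m$. The expected total error is therefore at least $Jks/4\ge\min\{ml,S'k\}/8$. ∎

**Lemma 17.** *For every fixed $r$, if $l/S\ge n$ then $l\cdot\mathrm{dev}^*_r=\Omega(S\log(l/S))$.*

*Proof.* Use $S'$ blocks of length $b=\lfloor l/S'\rfloor\ge l/S$, and let $k=\lfloor\frac12\log b\rfloor$, which is at least $r$ for large $n$. In each block place an even number $N\ge b/(2k)$ of consecutive slots of length $k$, leaving at least $k$ steps at either end. Activate one slot per block, uniformly and independently. The arc $X_1\to Y_1$ is present during active slots, and the graph is otherwise empty. The rank is at least $k$ and the drift at most $S$.

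Fix a block, and let $u$ range over the times in its first $N/2$ slots. Let $p_u$ be the probability that the output at time $u$ contains the link when no slot of this block is active. With probability at least $1/2$ the active slot comes after $u$, so false links cost at least $\frac12\sum_up_u$ in expectation. This is at least $k/2$ if $\sum_up_u\ge k$.

Suppose instead that $\sum_up_u<k$. When the slot containing $u$ is active, the output contains the link with probability at most $(3/2)^kp_u$. Missed links thus cost at least
$$\frac1N\sum_u\big(1-(3/2)^kp_u\big)\ge\frac k2-\frac{k\sqrt b}{N}\ge\frac k4$$
for large $b$. Summing over the blocks proves the lemma. ∎

Lemma 16 gives the lower bound of Theorem 6 for $r\ge4$ when $l/S<n$, and Lemma 17 gives it otherwise. This completes the proof of Theorem 6.

Part 2 of Theorem 7 is also optimal up to logarithmic factors, for $\rho\le1/4$. Take independent binary variables with biases drawn uniformly from $\{1/4,3/4\}$, and redraw $K$ biases in total, at times compatible with the rank. The expected divergence is minimised by the product of the posterior predictive distributions. After the first case following a draw, the posterior odds are only $3:1$. Each of the $n+K$ draws therefore costs a positive constant.

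## Conclusion

Structural adaptation does not require that shifts be detected, or that any period be long enough to learn from. It requires four observations per period. With four, the minimax deviance depends only on how fast the equivalence class moves, and it is attained in polynomial time. Lemma 8 and the concentration argument of Corollary 9 use no graphical assumptions. They also supply tests for other constraint-based learners, such as those allowing hidden variables, provided that the queried statements keep their truth values and margins over the window.

Several ideas used here have close relatives. For $r=2$ and the product of two real observations, Lemma 8 is the identity behind the unbiased variance estimator of Hao et al. (2023) for piecewise constant means. Our lemma extends it to every degree and every symmetric kernel. For stationary data, McCormack (2025) relates the sample size needed for an unbiased test to the degree of a separating polynomial. Lemma 15 is a moment-matching argument, as used for grouped observations by Vandermeulen and Scott (2019). Gafni et al. (2026) study the tracking of a piecewise constant mean, which is the scalar counterpart of our table estimation.

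The results assume bounded degree, a known margin, complete cases, and a sequence of networks that does not react to the observed data. The exponent of the running time grows with the degree, the constants are large, and we have not evaluated the method experimentally. We do not know whether the additional logarithmic factors in Theorem 7 are needed by a polynomial-time method that must output a complete network.
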